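# The Complexity of Verifying Differential Privacy Against Timing Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Gaboardi and Glinskih showed that five notions of differential privacy (three of them in gap form) are PSPACE-complete to verify for probabilistic Boolean programs with loops. Their adversary sees the output and whether the program halts. We let the adversary also count the program's steps exactly, and find that the notions come apart.

Approximate differential privacy remains PSPACE-complete, given an inverse-polynomial gap in $\varepsilon$ and an exponentially small gap in $\delta$. This holds for polynomially many timed outputs and needs no bound on the running time. For one timed output, the gap version of pure differential privacy is coNEXP-complete, and those of Rényi, concentrated and truncated concentrated differential privacy are coNEXP-hard. These lower bounds hold for programs with one loop and polynomial expected running time. Approximate privacy of one timed output becomes PEXP-complete with no gap in $\varepsilon$ and a doubly exponentially small gap in $\delta$. With no gap at all and ten timed outputs, it is undecidable.

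The PSPACE algorithm rests on a structure theorem: the hitting-time distribution of any finite Markov chain is locally close to a sum of nonnegative functions with short periods.

## 1 Introduction

Differential privacy [14] limits what the output of a computation reveals about one individual. An implementation reveals more than its output, since whoever waits for the answer learns how long it took. This has been used to break real systems [18, 20]. For example, the number of iterations of a sampling loop can give away the noise that was sampled. Ben Dov et al. [6] and Ratliff and Vadhan [27] therefore require the output and the running time to be private together. We ask how hard this requirement is to check.

> **Timed-DP:** Given a Boolean program and parameters $e^\varepsilon,\delta$, decide whether its outputs, together with the times at which they appear, are $(\varepsilon,\delta)$-differentially private.

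Bun, Gaboardi and Glinskih [11] settled the problem without a clock for BPWhile, a language of Boolean programs with loops and fair coins. They proved PSPACE-completeness for pure and approximate privacy, and for gap versions of Rényi, concentrated and truncated concentrated privacy. They make non-termination observable, and give timing attacks as one reason for doing so. Termination, however, is only the coarsest information that a clock provides.

Their algorithm enumerates all observations, and this fails once time is observed. A BPWhile program can typically run for doubly exponentially many steps, so a single observation need not fit in polynomial space. For almost surely terminating programs, known approximation algorithms for labelled Markov chains [13, 22] give exponential space.

### Our contributions

Throughout, programs are non-interactive, each instruction takes one step, and the adversary's clock is exact.

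Our main result is that approximate privacy can still be verified in polynomial space. Suppose that the adversary sees the first $k$ outputs of a program $C$ and their times. We distinguish $(\varepsilon,\delta)$-privacy from failure of $(\varepsilon+\gamma,\delta+\beta)$-privacy deterministically, in space polynomial in $|C|$, $k$, $1/\gamma$, $\log(1/\beta)$ and the bit lengths of $e^\varepsilon$ and $\delta$. The logarithmic dependence on $1/\beta$ matters because $\delta$ is meant to be negligible.

The proof has two parts. First, on any interval of times that is short relative to its position, the running-time distribution is close to a nonnegative combination of residue classes with small moduli. Second, an almost optimal test between two such combinations can be assembled from DNF formulas in the residues of the time. On a much shorter window these residues already have enough independence to fool such formulas. It therefore suffices to inspect a singly exponential set of times, and the same set works for all instances of a given size.

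The other four notions behave differently. One loop with a geometric number of iterations lets the running time encode an exponentially long assignment, which the program can spot-check. This gives coNEXP-hardness, and for pure privacy we prove a matching upper bound. So, unless PSPACE = NEXP, our gap problem for pure privacy is strictly harder than the one for approximate privacy.

In summary, we prove:

1. Local periodicity of hitting times, with parameters independent of the transition probabilities (Section 4).
2. PSPACE-completeness of approximate privacy with the gaps above, for polynomially many timed outputs (Section 5).
3. For one timed output, coNEXP-completeness of gap pure privacy, and coNEXP-hardness of gap Rényi, concentrated and truncated concentrated privacy (Section 6).
4. PEXP-completeness for one timed output when the only gap is a doubly exponentially small one in $\delta$, and undecidability for ten timed outputs when there is no gap (Section 7).

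## 2 Related work

**Timing attacks.** Haeberlen et al. [18] and Jin et al. [20] demonstrated timing attacks on differentially private systems. Definitions and defenses appear in [6, 27, 28]. For one output, our definition is that of [6], called *joint output/timing privacy* in [27]. These works do not study the complexity of verification.

**Verification of differential privacy.** Besides [11], Gaboardi et al. [17] showed that pure privacy of loop-free programs is $\mathrm{coNP}^{\#\mathrm P}$-complete. Barthe et al. [3] studied decidability for programs with real-valued sampling. Susag and Hsu [30] verify floating-point implementations. All of these concern output distributions.

**Labelled Markov chains.** Approximating total variation distance [22] or the parameter $\delta$ [13] is #P-hard and in PSPACE for explicitly given finite-word chains. A recent randomized scheme [8] approximates total variation distance with relative error, but its cost grows polynomially with the length of the observation. Our chains have exponentially many states and doubly exponentially long runs.

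The closest work on pure privacy is by Chistikov et al. [12]. They showed that the best likelihood ratio cannot be approximated in general, and that deciding its finiteness is coNP-complete over a one-letter alphabet. Section 6 follows their outline: growth rates of nonnegative matrices [16] for the upper bound, and the Chinese remainder encoding of Stockmeyer and Meyer [29] for the lower bound. We add effective asymptotics, which determine the value of the ratio to high precision, and an encoding by a program with one loop.

## 3 Preliminaries

Logarithms are in base 2 unless stated otherwise, and $a^+=\max(a,0)$.

### 3.1 Boolean Programs with Timed Outputs

We use BPWhile [11], extended with a print command:

$$
\begin{aligned}
b&::=\mathtt{true}\mid\mathtt{false}\mid\mathtt{random}\mid x\mid b\wedge b\mid b\vee b\mid\ !b\\
c&::=\mathtt{skip}\mid x:=b\mid c;c\mid\mathtt{if}\ b\ \mathtt{then}\ c\ \mathtt{else}\ c\mid\mathtt{while}\ b\ \mathtt{then}\ c\mid\mathtt{print}(x,\dots,x)\\
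C&::=\mathtt{input}(x,\dots,x);\,c;\,\mathtt{return}(x,\dots,x).
\end{aligned}
$$

Here `random` is a fair coin, and variables other than the inputs start as false. Each assignment, guard evaluation, `skip`, `print` and `return` takes one step.

An *event* is an execution of `print` or `return`. Its *message* consists of the kind of command and the values released. Its *delay* is the number of steps since the previous event, or since the start, not counting the events themselves. The *$k$-view* of a run is $\omega=(\omega_1,\dots,\omega_k)$, where $\omega_i=(o_i,t_i)$ gives the message and delay of the $i$th event. If that event never happens, $\omega_i=\bot$.

Our reductions use code whose running time does not depend on the data. A circuit can be evaluated in this way by a sequence of assignments. So can a polynomial-space computation with an exponential time bound, by iterating its transition circuit under a binary counter. We call such code *constant-time*.

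### 3.2 Markov Chains

**Definition 3.1.** A *timed chain of size $n$* has $n$ states, at most $n$ messages $o$, and nonnegative $n\times n$ matrices $A$ and $E_o$ such that $A+\sum_oE_o$ is stochastic. The entries are rational, with a common denominator at most $2^n$. There is a dead state $\dagger$ with $A(\dagger,\dagger)=1$.

The matrix $A$ describes silent steps, and $E_o$ describes events with message $o$. Put $K(o,t)=A^tE_o$. Let $K(\bot)$ have $\lim_tA^t\mathbf 1$ as its column $\dagger$ and zeros elsewhere. The sum of all these matrices is stochastic. The $k$-view from state $s$ has distribution

$$P_s(\omega)=e_s^{\top}K(\omega_1)\cdots K(\omega_k)\mathbf 1. \tag{1}$$

We write $N$ for the length of a problem instance, including its parameters, and set $n=8^N$. We assume that $n$ exceeds a suitable absolute constant. The configurations of the program, padded with unreachable states, form a timed chain of size $n$ in which `return` leads to $\dagger$. Its entries are computable in space $\mathrm{poly}(N)$.

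*Quasi-polynomial* means at most $2^{\mathrm{polylog}(n)}$. A constant number of $\mathrm{polylog}(n)$-space procedures on strings of quasi-polynomial length can be composed in space $\mathrm{poly}(N)$, by recomputing bits on demand.

Set $T_*=2^{n^3}$.

**Lemma 3.2.** From any state, the probability that the next event has a finite delay of at least $T_*$ is at most $2^{-n^5}$.

*Proof.* If an event is reachable from a state, then one occurs within $n$ steps with probability at least $2^{-n^2}$. The probability in question is therefore at most $(1-2^{-n^2})^{\lfloor T_*/n\rfloor}\le2^{-n^5}$. ∎

**Lemma 3.3.** For $t\le T_*$ given in binary, the entries of $A^t$ can be computed to additive error $2^{-n^5}$ in space $\mathrm{polylog}(n)$.

Powering in polylogarithmic space is due to Braverman, Rojas and Schneider [10]. Appendix A proves the version stated here.

**Lemma 3.4.** The entries of $K(o,t)$ can be computed to relative error $2^{-b}$ in time $\mathrm{poly}(n,b,\log t)$.

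*Proof.* Use repeated squaring in floating-point arithmetic with $m$-bit mantissas. All numbers are nonnegative, so each squaring at most doubles the error in the logarithm of an entry and adds $O(n2^{-m})$. The final error is $O(tn2^{-m})$, and the exponents have polynomial length. ∎

### 3.3 Differential Privacy

We write $\kappa=e^\varepsilon$ and

$$\Delta_\kappa(P,Q)=\sum_\omega\bigl(P(\omega)-\kappa Q(\omega)\bigr)^+=\sup_S\bigl(P(S)-\kappa Q(S)\bigr).$$

Let $P_x$ be the distribution of the $k$-view on input $x$. Two inputs are *neighbors* if they differ in one bit.

**Definition 3.5.** A program is *$(\kappa,\delta)$-private for $k$ events* if $\Delta_\kappa(P_x,P_{x'})\le\delta$ for all ordered pairs of neighbors $x,x'$.

As in [11], the parameters $\kappa\ge1$ and $\delta\ge0$ are dyadic rationals written in binary.

## 4 Local Periodicity of Running Times

We show that every entry of $K(o,t)$ is locally close to a sum of nonnegative periodic functions of $t$. Section 5 needs the summands to be nonnegative, which an expansion in eigenvalues does not provide. The periods of the transition graph do not suffice either, since an aperiodic chain can behave periodically for a very long time.

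A sequence on $\{0,1,\dots\}$ has *order at most $m$* if it lies in a vector space of dimension at most $m$ that is closed under $h\mapsto h(\cdot+1)$. If $B$ is an $m\times m$ matrix, then $u^\top B^tv$ has order at most $m$, and so does any difference of its shifts. The first lemma is a discrete form of the Nikolskii-type inequalities for exponential sums [9].

**Lemma 4.1.** Let $h$ have order at most $m$, let $p\in\{1,2\}$, and let $1\le\ell\le t$. Then
$$|h(t)|^p\le\frac m\ell\sum_{t'>t-\ell}|h(t')|^p.$$

*Proof.* Restrict the space to $\{0,\dots,\ell-1\}$. Choose a basis $(b_j)$ of the restriction that is orthonormal if $p=2$, and an Auerbach basis if $p=1$. The latter means that the basis vectors and the coordinate functionals all have norm one. In both cases, every $g$ in the restricted space satisfies
$$|g(i)|^p\le\|g\|_p^p\sum_j|b_j(i)|^p.$$
The last factor sums to at most $m$ over $i$, so it is at most $m/\ell$ for some $i$. Apply this to $g=h(t-i+\cdot)$. ∎

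Next we show that a geometric sum is almost invariant under many shifts.

**Lemma 4.2.** Let $M$ be an integer and $H>1$. Let $Y_1,Y_2,\dots$ be i.i.d. positive integers with mean at most $M/3$. Let $G$ be independent of them, with $\Pr[G=j]=H^{-1}(1-H^{-1})^j$ for $j\ge0$. Let $p$ be the law of $Y_1+\dots+Y_G$, viewed as a function on $\mathbb Z$. Then there is an integer $1\le d\le M$ such that
$$\|p(\cdot+dj)-p\|_2\le50M^2\sqrt j/H\qquad\text{for all integers }j\ge0.$$

*Proof.* Put $Z_m=Y_1+\dots+Y_m$ and $\sigma(y)=\|p(\cdot+y)-p\|_2$. The function $\sigma$ is subadditive. The sequence $(Z_m)$ is strictly increasing, so $p(t)\le H^{-1}\sum_m\Pr[Z_m=t]\le1/H$.

Let $p_m$ be the convolution of $p$ with the law of $Z_m$. Conditioning on whether $G\ge m$ gives $p=(1-1/H)^mp_m+p'$, where $p'\ge0$ has mass at most $m/H$. Hence $\langle p,p\rangle\le\langle p_m,p\rangle+m/H^2$, and
$$\mathbb E\,\sigma(Z_m)^2=2\langle p,p\rangle-2\langle p_m,p\rangle\le2m/H^2.$$
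Apply Markov's inequality to $Z_m$ and to $\sigma(Z_m)^2$. For every $m\ge1$ we obtain an integer $y_m$ with
$$m\le y_m\le Mm,\qquad\sigma(y_m)\le3\sqrt m/H.$$

Take $d=y_1$ and use induction on $j$. If $j<2M$, the bound $\sigma(dj)\le3j/H$ suffices. Otherwise let $y=y_{\lfloor j/(2M)\rfloor}$, so that $j/(4M)\le y\le j/2$. Write $j=ay+j'$ with $a\le4M$ and $0\le j'<j/2$. Then
$$\sigma(dj)\le da\,\sigma(y)+\sigma(dj')\le\Bigl(12+\frac{50}{\sqrt2}\Bigr)\frac{M^2\sqrt j}H\le\frac{50M^2\sqrt j}H.\qquad∎$$

**Theorem 4.3.** For all $n$ and $\zeta\in(0,1)$ there is a power of two $D\le\mathrm{poly}(n/\zeta)$ with the following property. Let $f(t)$ be a fixed entry of $K(o,t)$ in a timed chain of size $n$. Let $T\ge D$ be a power of two, and let $I\subseteq[T,2T)$ be an interval of at most $T/D$ integers. Then $f\le n/T$ on $I$. Moreover, there is a sum $F$ of nonnegative periodic functions on $\mathbb Z$, each of period at most $D$, such that
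$$|f(t)-F(t)|\le\zeta/T\qquad\text{for all }t\in I.$$

*Proof.* Write $f(t)=e_i^\top A^tv$, where $v\ge0$ and $A\mathbf 1+v\le\mathbf 1$. Since $\sum_tf(t)\le1$, Lemma 4.1 gives $f(t)\le n/T$ for $t\ge T$.

Put $z=1-1/T$, $B=zA$ and $g(t)=z^tf(t)=e_i^\top B^tv$. View $B$ as a Markov chain that is killed with the missing probability. Let $H_s=\sum_tB^t(s,s)$, which bounds the expected number of visits to $s$ from any state. Set $\alpha=\zeta/(200n^2)$ and $M=\lceil6/\alpha^2\rceil$, and require $D\ge M$. Call $s$ *heavy* if $H_s\ge\alpha T$. In that case $H_s\ge2$.

Split the walks counted by $g$ to obtain $g=g_0+\sum_{s\text{ heavy}}g_s$. Here $g_0$ counts walks that visit no heavy state, and $g_s$ counts walks whose first heavy state is $s$. The sequence $g_0$ has order at most $n$. Each $g_s$ has order at most $2n$, because one extra bit of state records whether $s$ has been reached.

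*Walks with no heavy state.* The expected number of visits to states that are not heavy is at most $n\alpha T$. By Markov's inequality, $\sum_{t>T/2}g_0(t)\le2n\alpha$. Lemma 4.1 with $p=1$ and $\ell=T/2$ gives
$$g_0(t)\le4n^2\alpha/T\qquad(t\ge T). \tag{2}$$

*Walks with first heavy state $s$.* Let $p(t)=B^t(s,s)/H_s$. Cutting each walk at its first and last visits to $s$ gives a convolution $g_s=p*r$, where $r\ge0$ and $\|r\|_1=\|g_s\|_1\le1$.

Decomposing closed walks at $s$ into excursions shows that $p$ has the form in Lemma 4.2. Here $H=H_s$, and $Y_1$ is the return time to $s$ conditioned on returning. Its mean $\mu$ satisfies
$$(H_s-1)\mu=\sum_ttp(t)\le H_s^{-1}\sum_ttz^t\le T^2/H_s.$$
Thus $\mu\le2/\alpha^2\le M/3$. Let $d_s\le M$ be given by Lemma 4.2.

Convolution with $r$ does not increase the $\ell_2$ norm. Apply the $\ell_2$ case of Lemma 4.1, with $\ell=T$, to $g_s(\cdot+d_sj)-g_s$. For $t\ge T$ and $0\le j\le T/D$ this gives
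$$|g_s(t+d_sj)-g_s(t)|\le\sqrt{\frac{2n}T}\cdot\frac{50M^2\sqrt{T/D}}{\alpha T}=\frac{50M^2\sqrt{2n/D}}{\alpha T}. \tag{3}$$

*The approximation.* Let $t_0=\min I$ and define
$$F(t)=z^{-t_0}\sum_{s\text{ heavy}}g_s\bigl(t_0+((t-t_0)\bmod d_s)\bigr).$$
We have $z^{-t_0}\le16$. For $t\in I$ we also have $|f(t)-z^{-t_0}g(t)|=f(t)(1-z^{t-t_0})\le n/(TD)$. Together with (2) and (3), this yields
$$T\,|f(t)-F(t)|\le\frac nD+64n^2\alpha+\frac{800nM^2}{\alpha}\sqrt{\frac{2n}D}.$$
The middle term is less than $\zeta/3$. So are the other two, for a suitable $D\le\mathrm{poly}(n/\zeta)$. ∎

## 5 PSPACE-Completeness for Approximate Differential Privacy

**Definition 5.1.** An instance of **Gap-Timed-Approximate-DP** consists of a program $C$, positive integers $k,g$ in unary, and dyadic rationals $\kappa\ge1$, $\delta\ge0$ and $\beta>0$. The task is to distinguish:

1. Yes-instances: $C$ is $(\kappa,\delta)$-private for $k$ events.
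2. No-instances: $C$ is not $((1+1/g)\kappa,\delta+\beta)$-private for $k$ events.

### 5.1 Comparing Periodic Functions on Short Windows

Fix $D\ge2$. A *cell* in $\mathbb Z^k$ is a set $\{t:t_i\equiv r_i\pmod{d_i}\text{ for all }i\}$ with every $d_i\le D$. There are at most $D^{2k}$ cells, and the complement of a cell is a union of cells. A *$W$-box* is a product of finite intervals, each containing at least $W$ integers. We write $\mathbb E_I$ for the average over a box $I$.

We use two results about distributions on $\{0,1\}^V$. Such a distribution is *$r$-wise independent* if any $r$ of its bits are jointly uniform.

- **Bazzi [4].** For some $r=O(\log^2(S/\xi))$, the acceptance probability of a DNF with $S$ terms under any $r$-wise independent distribution is within $\xi$ of its acceptance probability under the uniform distribution.
- **Alon, Goldreich and Mansour [2].** If every set of at most $r$ bits is within total variation distance $\tau$ of uniform, then the distribution is within $2V^r\tau$ of an $r$-wise independent one.

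The common period of all cells is exponential in $D$. The next lemma shows that far smaller boxes already have the right density.

**Lemma 5.2.** For $\xi\in(0,1/2)$ there is $W$ with $\log W\le\mathrm{poly}(k,\log D,\log(1/\xi))$ such that the densities of any union of cells in any two $W$-boxes differ by at most $\xi$.

*Proof.* Let $t$ be uniform in a $W$-box. For each prime $p\le D$, let $q_p$ be the largest power of $p$ that is at most $D$. Membership in a given cell is determined by at most $k\log D$ of the residues $a_{i,p}=t_i\bmod q_p$.

We encode these residues by bits. Let $m=\lceil\log(6kD^2/\xi)\rceil$. Given $t$, choose independently for each $(i,p)$ a uniform real number in $[a_{i,p}/q_p,(a_{i,p}+1)/q_p)$, and let $y_{i,p}$ be its truncation to $m$ binary digits. This produces $V\le kDm$ bits. Except with probability $kD^22^{-m}\le\xi/6$, we have $a_{i,p}=\lfloor q_py_{i,p}\rfloor$ for all $(i,p)$.

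The condition that the decoded residues lie in a given cell depends on at most $mk\log D$ bits. The condition for a union of cells is therefore a DNF $\varphi$ with at most $D^{2k}2^{mk\log D}$ terms, and $\varphi$ does not depend on the box. Let $r$ be given by Bazzi's theorem for error $\xi/6$.

Any $r$ bits involve at most $r$ residues. By the Chinese remainder theorem, these residues are within distance $kD^r/W$ of being independent and uniform. Independent uniform residues would give exactly uniform bits. Take $W\ge12k(VD)^r/\xi$. Then the bits are within $\xi/6$ of an $r$-wise independent distribution.

Adding the three errors, the density in every $W$-box is within $\xi/2$ of the acceptance probability of $\varphi$ on uniform bits. ∎

**Lemma 5.3.** For $\gamma,\xi\in(0,1/2)$ there is $W$ with $\log W\le\mathrm{poly}(k,\log D,1/\gamma,\log(1/\xi))$ such that the following holds. Let $F=\sum_Ra_R\mathbf 1_R$ and $G=\sum_Rb_R\mathbf 1_R$ be nonnegative combinations of cells. Then for any two $W$-boxes $I,J$,
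$$\mathbb E_I\bigl(F-(1+\gamma)G\bigr)^+\le\mathbb E_J(F-G)^++\xi\sum_Ra_R.$$

*Proof.* We may assume $F\ne0$ and scale so that $\sum_Ra_R=1$. Then $F\le1$, so replacing each $b_R$ by $\min(b_R,1)$ changes neither positive part. After this replacement, $G\le c:=D^{2k}$.

Consider a race of exponential clocks. Each cell $R$ has an $F$-clock of rate $a_R$ and a $G$-clock of rate $b_R$. The clocks are independent, and those of rate zero are omitted. The *winner at $t$* is the earliest clock whose cell contains $t$. If $F(t)+G(t)>0$, the winner is an $F$-clock with probability $F(t)/(F(t)+G(t))$.

Run $m$ independent races. Let $\psi(t)$ be the probability that $F$-clocks win at least $(1/2+\gamma/12)m$ of them at $t$, and put $\theta=e^{-m\gamma^2/72}$. By Hoeffding's inequality:

- If $F(t)>(1+\gamma)G(t)$, each race is won by an $F$-clock with probability at least $1/2+\gamma/6$, so $\psi(t)\ge1-\theta$.
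- If $F(t)<G(t)$, then $\psi(t)\le\theta$.

At all remaining points, $\psi\cdot(F-G)\ge0$. Hence, pointwise,
$$\bigl(F-(1+\gamma)G\bigr)^+-\theta c\ \le\ \psi\cdot(F-G)\ \le\ (F-G)^+. \tag{4}$$

Now fix all clock values, a cell $R$, and a list of $m$ clocks, one from each race. A point of $R$ has these winners exactly when it lies in their cells and avoids the cells of all earlier clocks in the respective races. The set of such points is the complement of a union of cells.

There are at most $(2c)^m$ lists. So $\psi\mathbf 1_R$ is an average, over the clock values, of sums of at most $(2c)^m$ indicators of such sets. Lemma 5.2 with error $\xi'$ gives $|\mathbb E_I\psi\mathbf 1_R-\mathbb E_J\psi\mathbf 1_R|\le(2c)^m\xi'$. Since $|a_R-b_R|\le1$,
$$\bigl|\mathbb E_I[\psi\cdot(F-G)]-\mathbb E_J[\psi\cdot(F-G)]\bigr|\le c(2c)^m\xi'.$$
Choose $m=\lceil72\gamma^{-2}\ln(2c/\xi)\rceil$ and $\xi'=\xi/(2c)^{m+1}$, and combine this with (4). ∎

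### 5.2 One Set of Delays for All Programs

Let $k\le\log n$. Choose parameters in the following order.

1. Put $\gamma=1/\log n$ and $\zeta=n^{-8k-3}$.
2. Take $D$ from Theorem 4.3, and put $\xi=(2D)^{-k}/(4n)$.
3. Take a power of two $W\ge D$ that satisfies Lemma 5.3 in every dimension up to $k$.

Both $D$ and $W$ are quasi-polynomial.

For each power of two $T$ with $DW\le T<T_*$, divide $[T,2T)$ into $D$ *blocks* of length $T/D$. The *window* of a block consists of its first $W$ integers. Define
$$
w(t)=\begin{cases}1&\text{if }t<DW,\\ T/(DW)&\text{if }t\text{ lies in a window inside }[T,2T),\\0&\text{otherwise.}\end{cases}
$$
At most $DW(n^3+1)$ delays have nonzero weight. Put $w(o,t)=w(t)$, $w(\bot)=1$ and $w(\omega)=\prod_iw(\omega_i)$. Finally, define
$$\widehat\Delta_\kappa(P,Q)=\sum_\omega w(\omega)\bigl(P(\omega)-\kappa Q(\omega)\bigr)^+.$$

**Theorem 5.4.** Let $P,Q$ be the distributions of the $k$-view from two states of any timed chain of size $n$, where $k\le\log n$. For $1\le\kappa\le n$,
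$$\Delta_{(1+\gamma)\kappa}(P,Q)\le\widehat\Delta_\kappa(P,Q)+\frac1n,\qquad\widehat\Delta_{(1+\gamma)\kappa}(P,Q)\le\Delta_\kappa(P,Q)+\frac1n.$$

*Proof.* Define matrices $\widetilde K$ as follows. On $\bot$ and on delays below $DW$, let $\widetilde K=K$. On each block, replace every entry of $K(o,\cdot)$ by its approximation from Theorem 4.3. On delays of at least $T_*$, let $\widetilde K=0$. Define $\widetilde P,\widetilde Q$ by (1), with $\widetilde K$ in place of $K$.

*Cost of the replacement.* Let $\|\cdot\|$ be the sum of the absolute values of the entries of a matrix. This norm is submultiplicative. Let $u$ be either $w$ or the constant weight $1$. There are at most $n^3$ ranges $[T,2T)$, and the delays in each have total $u$-weight $T$. Summing over all symbols $a=(o,t)$ and $a=\bot$, Theorem 4.3 and Lemma 3.2 give
$$\sum_au(a)\|K(a)\|\le n+n^7,\qquad\sum_au(a)\|K(a)-\widetilde K(a)\|\le n^6\zeta+n2^{-n^5}\le2n^6\zeta.$$
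In particular, the first sum is at most $n^8$ for both $K$ and $\widetilde K$. Replacing the factors in (1) one at a time yields
$$\sum_\omega u(\omega)|P(\omega)-\widetilde P(\omega)|\le k\,n^{8(k-1)}\cdot2n^6\zeta\le n^{-4},$$
and the same holds for $Q$. Passing to $\widetilde P,\widetilde Q$ therefore changes each of the four sums in the theorem by at most $3n^{-3}$.

*From blocks to windows.* Partition the views whose delays are below $T_*$ into groups. In each position, a group specifies either $\bot$, or one pair $(o,t)$ with $t<DW$, or one message and one block. A group with no blocks is a single view of weight $1$ and causes no error.

Any other group is a box $I$, the product of its blocks. Let $J\subseteq I$ be the product of their windows. For any function $\phi$ on the group, its plain sum is $|I|\,\mathbb E_I\phi$ and its $w$-weighted sum is $|I|\,\mathbb E_J\phi$.

Expand (1) as a sum over sequences of states. This shows that $\widetilde P$ and $\kappa\widetilde Q$ agree on $I$ with nonnegative combinations of cells, $F=\sum_Ra_R\mathbf 1_R$ and $G$. Every cell has density at least $(2D)^{-k}$ in $I$, so $\sum_Ra_R\le(2D)^k\,\mathbb E_I\widetilde P$.

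Apply Lemma 5.3 to $(I,J)$ for the first inequality and to $(J,I)$ for the second. Multiply by $|I|$ and sum over the groups. In either case the total error is at most
$$\xi(2D)^k\sum_\omega\widetilde P(\omega)\le\frac1{2n}.$$
Since $1/(2n)+6n^{-3}\le1/n$, both inequalities follow. ∎

### 5.3 PSPACE Algorithm

**Theorem 5.5.** Gap-Timed-Approximate-DP is solvable deterministically in space polynomial in the length of the instance.

*Proof.* Since $n=8^N$, we have $k\le\log n$, $2\kappa\le n$, $1/n\le\beta/5$ and $(1+\gamma)^2\le1+1/g$.

For every ordered pair of neighbors, compute $\widehat\Delta_{(1+\gamma)\kappa}(P_x,P_{x'})$ to additive error $1/n$. Accept if all the computed values are at most $\delta+\beta/2$.

On a yes-instance, the second inequality of Theorem 5.4 shows that every computed value is at most $\delta+2/n$. On a no-instance, the first inequality, applied with $(1+\gamma)\kappa$, shows that some computed value exceeds $\delta+\beta-2/n$. So the algorithm is correct.

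The sum has quasi-polynomially many terms. A delay in a window is specified by $\log T$, the number of its block and its offset, which take $\mathrm{polylog}(n)$ bits. Its binary expansion can be recomputed from this description.

Lemma 3.3 approximates the matrices $K(o,t)$. By Lemma 3.2 it also approximates $K(\bot)$, through $A^{T_*}\mathbf 1$. Formula (1) then gives each probability with error at most $2^{-n^5}$ times a quasi-polynomial factor. The total weight is at most $(nT_*+1)^k\le2^{n^4}$, so the overall error is below $1/n$. The remaining operations are comparisons and iterated sums and products, which take space logarithmic in the length of their input [19]. ∎

The periodic approximations are used only in the analysis. The algorithm never computes them.

### 5.4 PSPACE-Hardness

**Lemma 5.6.** Gap-Timed-Approximate-DP is PSPACE-hard, even for $k=1$ and any fixed $\kappa,g,\delta,\beta$ with $\delta+\beta<1$.

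*Proof.* Fix a language in PSPACE. Given a string, construct a program with input bit $b$ that first decides membership of the string deterministically, without reading $b$. In constant time it then returns $0$ if the string is a member, and $b$ otherwise. In the first case $P_0=P_1$. In the second case $P_0$ and $P_1$ have disjoint supports. ∎

**Corollary 5.7.** Gap-Timed-Approximate-DP is PSPACE-complete.

## 6 coNEXP-Completeness for Pure Differential Privacy

In this section $k=1$. Pure privacy constrains runs of arbitrarily small probability, which the previous algorithm could ignore.

**Definition 6.1.** An instance of **Gap-Timed-Pure-DP** consists of a program $C$, a dyadic rational $\kappa\ge1$ and a positive integer $\eta$ in binary. The task is to distinguish:

1. Yes-instances: $C$ is $(\kappa,0)$-private for one event.
2. No-instances: $C$ is not $((1+2^{-\eta})\kappa,0)$-private for one event.

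### 6.1 coNEXP Algorithm

The following lemma, proved in Appendix B, bounds the delay at which a violation must appear.

**Lemma 6.2.** There is a polynomial $\pi=\pi(n)$ such that the following holds in every timed chain of size $n$. Distinct eigenvalues of $A$ differ by at least $2^{-\pi}$. Moreover, let $f(t)=e_s^\top A^tE_o\mathbf 1$ and fix a residue class modulo $n!$. Either $f(t)=0$ for all $t\ge n$ in the class, or there are an eigenvalue $\rho\in(0,1]$ of $A$, an integer $0\le j<n$ and $c\in[2^{-\pi},2^\pi]$ such that
$$\left|\frac{f(t)}{c\,t^j\rho^t}-1\right|\le\frac{2^\pi}t\qquad\text{for all }t\ge2^\pi\text{ in the class.}$$

**Theorem 6.3.** Gap-Timed-Pure-DP is in coNEXP.

*Proof.* Put $a=2^{-\eta}$ and note that $\eta\le n$. The probabilities of $\bot$ can be computed exactly in time $\mathrm{poly}(n)$ by solving a linear system, so violations at $\bot$ are checked directly.

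Fix neighbors $x,x'$ and a message $o$. Let $f(t)=P_x(o,t)$ and $f'(t)=P_{x'}(o,t)$, and suppose that $f(t)>(1+a)\kappa f'(t)$ for some $t$. We claim that $f(t')>(1+a/2)\kappa f'(t')$ for some $t'\le2^{\mathrm{poly}(n)}$.

Let $T_1=2^{\mathrm{poly}(n)}$ be sufficiently large. We may assume $t\ge T_1$. Choose $t'\equiv t\pmod{n!}$ in $[T_1,T_1+n!)$. By Lemma 6.2, $f(t')>0$. If $f'(t')=0$, the claim holds. Otherwise, from $T_1$ onward in this class, $f/f'$ is within a factor $1\pm a/16$ of
$$R(u)=\frac c{c'}\,u^{j-j'}\Bigl(\frac\rho{\rho'}\Bigr)^u.$$
Compare $(\rho,j)$ with $(\rho',j')$ lexicographically, using the bounds in Lemma 6.2.

- If the first pair is smaller, then $R(t)\le1/2$, contradicting the violation at $t$.
- If it is larger, then $R(t')\ge4\kappa$.
- If the pairs are equal, then $R$ is constant, and
$$\frac{f(t')}{f'(t')}>(1+a)\,\frac{1-a/16}{1+a/16}\,\kappa>(1+a/2)\kappa.$$

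This proves the claim.

A nondeterministic machine guesses $x,x',o,t'$ and computes both probabilities to relative error $a/100$ by Lemma 3.4. It reports a violation if the first computed value exceeds $(1+a/4)\kappa$ times the second. This takes time $\mathrm{poly}(n)$. It succeeds for some guess on every no-instance, and for no guess on a yes-instance. ∎

### 6.2 coNEXP-Hardness

**Theorem 6.4.** Fix a dyadic $\kappa>1$. It is coNEXP-hard to distinguish programs that are $(\kappa,0)$-private for one event from programs that are not $(\kappa',0)$-private for any finite $\kappa'$. This holds even for programs with all of the following properties:

- They have one input bit, one loop, no print commands and polynomial expected running time.
- Their running time has the same distribution on both inputs.
- Their output alone is $(\ln\kappa)$-differentially private.

*Proof.* We reduce from unsatisfiability of succinct 3CNF formulas, which is coNEXP-complete [26]. The formula $\varphi$ has variables $0,\dots,2^m-1$, and a given circuit produces each clause from its index.

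Assign to each odd prime $p$ the variable $(p-1)/2\bmod2^m$. By Linnik's theorem [23], every reduced residue class modulo $q\ge2$ contains a prime of size $q^{O(1)}$. So, for an absolute constant $c$, every variable has a prime in the set $\mathcal P$ of odd primes below $2^{cm}$. Let $\Pi=\prod_{p\in\mathcal P}p$.

We apply two kinds of *tests* to an integer $X$.

1. For $p,q\in\mathcal P$ with the same variable, possibly $p=q$: the residues $X\bmod p$ and $X\bmod q$ are equal and lie in $\{0,1\}$.
2. For a clause and three primes of $\mathcal P$ assigned to its variables: the three residues of $X$ lie in $\{0,1\}$ and satisfy the clause.

Encode tests by strings of one polynomial length. A string that encodes no test is always passed. Let $M$ be the number of strings, and let $V(X)$ be the number that $X$ fails. By the Chinese remainder theorem, the classes $X\bmod\Pi$ with $V(X)=0$ correspond bijectively to the satisfying assignments of $\varphi$. Tests can be recognized in polynomial time, since primality can [1].

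Fix a power of two $\theta\le1$ with $1+8\theta\le\kappa$. The reduction outputs this program:

```
1. input(b);
2. j := a uniformly random string;
   d := the product of the primes in test j (1 if j is not a test);
   r := 0;
3. while random then r := (r + 1) mod d;
4. y := 1 with probability ([r fails j] + b*theta/M)/4, else 0;
5. return(y)
```

Lines 2 and 4 and the loop body are polynomial-length sequences of assignments. The delay is thus a fixed increasing affine function of the number $X$ of iterations. The variable $X$ is independent of $b$ and $j$, with $\Pr[X=t]=2^{-t-1}$. The view is equivalent to $(y,X)$, and
$$\Pr[y=1\mid X]=\frac{V(X)+b\theta}{4M}. \tag{5}$$

Suppose that $\varphi$ is unsatisfiable. Then $V\ge1$ everywhere, so the two probabilities in (5) are within a factor $1+\theta$. Their complements are at least $1/2$ and differ by at most $\theta/4$. Hence the program is $(1+\theta,0)$-private.

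Suppose that $\varphi$ is satisfiable. Then $V(t)=0$ for some $t\ge0$. The view with $y=1$ and $X=t$ is possible for $b=1$ and impossible for $b=0$.

Finally, $V(2)\ge1$ by tests of the first kind, so $\mathbb E\,V(X)\ge1/8$. By (5), the likelihood ratios of the output alone are at most $1+8\theta$ for every $\varphi$. ∎

**Corollary 6.5.** Gap-Timed-Pure-DP is coNEXP-complete.

### 6.3 Other Definitions of Differential Privacy

The three remaining notions in [11] require $D_\alpha(P_x\|P_{x'})\le\rho\alpha$ for all neighbors, where
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_\omega P(\omega)^\alpha Q(\omega)^{1-\alpha}.$$
Rényi privacy requires this for one $\alpha>1$, concentrated privacy for all $\alpha>1$, and truncated concentrated privacy for all $\alpha$ in a nonempty interval $(1,\alpha_0)$.

**Corollary 6.6.** Fix $\rho>0$ and one of these three notions, applied to the 1-view. It is coNEXP-hard to distinguish programs that satisfy it from programs for which, on some pair of neighbors, $D_\alpha=\infty$ for all $\alpha>1$.

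*Proof.* Use the reduction of Theorem 6.4 with $\log\kappa\le\rho$. If $\varphi$ is unsatisfiable, then $D_\alpha\le\log\kappa\le\rho\alpha$ in both directions. If it is satisfiable, then $D_\alpha(P_1\|P_0)=\infty$. ∎

## 7 The Cost of Smaller Gaps

The gap problems of [11] use a precision $2^{-\eta}$ with $\eta$ in binary, and its results for pure and approximate privacy need no gap. We consider both regimes for approximate privacy with a clock. Recall that PEXP is the exponential-time analogue of PP.

**Theorem 7.1.** Given $C,\kappa,\delta$ and $\eta$ in binary, it is PEXP-complete to distinguish whether $C$ is $(\kappa,\delta)$-private or is not $(\kappa,\delta+2^{-\eta})$-private, for one event.

*Proof.* *Membership.* Fix a pair of neighbors. For $\omega=\bot$ and for each view $\omega$ with delay below $T_*$, we can compute in time $\mathrm{poly}(n)$ a nonnegative integer within $1$ of $2^{n^4}(P_x(\omega)-\kappa P_{x'}(\omega))^+$. This uses linear algebra for $\bot$ and Lemma 3.4 otherwise.

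The sum of these integers is a #P function of the explicit chain. By Lemma 3.2, the sum times $2^{-n^4}$ is within $2^{-\eta-2}$ of $\Delta_\kappa$. Comparing it with $\delta+2^{-\eta-1}$ is a PP predicate. There are at most $n$ pairs of neighbors, and PP is closed under polynomial-time truth-table reductions [15]. This places the problem in PEXP.

*Hardness.* Take a PEXP machine that tosses exactly $\ell=2^{\mathrm{poly}}$ coins. The parsimonious Cook–Levin construction gives a succinct 3CNF formula $\varphi$, with at least $\ell$ variables, whose number $S$ of satisfying assignments equals the number of accepting runs. Since PEXP is closed under complement, deciding whether $S\le2^{\ell-1}$ is PEXP-hard.

Use the program of Theorem 6.4 with $\theta=1$, but change its loop. In each round, toss $2^{m'}$ coins in constant time and exit only if all are true, as in the amplification gadget of [11]. Since $\log\Pi\le2^{O(m)}$, some $m'=O(m)$ makes the exit probability $q$ at most $1/(8\Pi^2)$.

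The probabilities of any two classes of $X$ modulo $\Pi$ have ratio at least $(1-q)^\Pi\ge1-q\Pi$. So $X\bmod\Pi$ is within distance $q\Pi$ of uniform, and
$$\bigl|\Pr[V(X)=0]-S/\Pi\bigr|\le1/(8\Pi).$$
By (5), $\Delta_2(P_1,P_0)=\Pr[V(X)=0]/(4M)$ and $\Delta_2(P_0,P_1)=0$.

Let $\tau\in[0,1]$ be a truncation of $(2^{\ell-1}+1/2)/\Pi$ to exponentially many bits, with error at most $1/(8\Pi)$. Its bits are computable in polynomial space [19]. By comparing them with random bits, a second program returns $y=1$ with probability $b(1-\tau)/(4M)$ in constant time. For this program, $\Delta_2(P_1,P_0)=(1-\tau)/(4M)$ and $\Delta_2(P_0,P_1)=0$.

The final program runs one of the two according to a fair coin, and returns the coin along with $y$. It has $\Delta_2(P_0,P_1)=0$ and
$$\Delta_2(P_1,P_0)=\frac1{8M}\left(1+\frac{S-2^{\ell-1}-1/2+e}\Pi\right)\qquad\text{for some }|e|\le\frac14.$$
Set $\kappa=2$ and $\delta=1/(8M)$. The value above is at most $\delta$ if $S\le2^{\ell-1}$, and at least $\delta+1/(32M\Pi)$ otherwise. This gap exceeds $2^{-\eta}$ for an $\eta$ with polynomially many bits. ∎

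For the exact problem we encode Hilbert's tenth problem, as has been done for probabilistic automata on bounded languages [5].

**Theorem 7.2.** For every fixed dyadic $\delta\in[0,1)$, it is undecidable whether a program is $(2,\delta)$-private for ten events.

*Proof.* It is undecidable whether an integer polynomial $U(t_1,\dots,t_9)$ has a zero in the nonnegative integers [21]. Write
$$U(t)^2-1=\sum_ac_a\prod_{i=1}^9\binom{t_i}{a_i}$$
with integers $c_a$, and choose $m$ with $2^m\ge\sum_a|c_a|$.

The program has an input bit $b$. In constant time it chooses $a$ with probability $|c_a|2^{-m}$, and with the remaining probability it loops forever. For $i=1,\dots,9$, it tosses one coin per constant-time round until it has seen $a_i+1$ heads, and then prints a fixed message. Finally, in constant time, it returns a bit $y$. This bit is $1$ with probability $3/8$ if $b=1$ and $c_a<0$, and with probability $1/8$ otherwise.

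Given $a$, phase $i$ takes $t_i+1$ rounds with probability $\binom{t_i}{a_i}2^{-t_i-1}$. The view of a terminating run is equivalent to $(t,y)$. Let $f_+(t)$ and $f_-(t)$ be the probabilities of obtaining $t$ with $c_a>0$ and with $c_a<0$. Then $f_+(t)-f_-(t)$ is a positive multiple of $U(t)^2-1$, and
$$P_0(t,1)=\frac{f_+(t)+f_-(t)}8,\qquad P_1(t,1)=\frac{f_+(t)+3f_-(t)}8.$$
Thus $P_1(t,1)\le2P_0(t,1)$ if and only if $U(t)\ne0$. All the other inequalities required by $(2,0)$-privacy hold automatically. This proves the case $\delta=0$.

For $\delta>0$, the program first decides, with probability $\delta$, to skip everything and return $b$. This changes $\Delta_2$ to $\delta+(1-\delta)\Delta_2$ in each direction. ∎

## 8 Conclusions and Future work

Without a clock, the five notions studied in [11] have the same verification complexity. With a clock, approximate privacy with suitable gaps stays in PSPACE, while the other four become coNEXP-hard. The hardness comes from extremely unlikely runs, which an exponentially small gap in $\delta$ absorbs.

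Several questions remain. We do not know whether Theorem 5.5 holds with an exponentially small gap in $\varepsilon$ as well. We have no matching upper bounds for the notions in Section 6.3, or for pure privacy with several timed outputs. The exact problem for one output involves comparing linear recurrence sequences term by term, and we leave its decidability open. Finally, it would be useful to handle adversaries who choose new queries after seeing earlier delays.

## Appendix A: Large Matrix Powers in Polylogarithmic Space

*Proof of Lemma 3.3.* The following tasks are in NC, and hence in polylogarithmic space: computing characteristic polynomials [7], iterated integer and matrix arithmetic [19], and approximating all complex roots of an integer polynomial to a number of bits given in unary [25].

List each eigenvalue of $A$ exactly $n$ times, as $\lambda_1,\dots,\lambda_m$ with $m\le n^2$. Then $|\lambda_i|\le1$ and $\prod_i(A-\lambda_iI)=0$. Compute pairwise distinct points $\mu_i$ in the unit disc, with dyadic coordinates of $\mathrm{poly}(n)$ bits, such that $|\mu_i-\lambda_i|\le2^{-n^6}$. To do so, approximate the roots more accurately, shrink them slightly, and append the index $i$ as low-order bits.

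Consider the interpolating polynomial
$$r(z)=\sum_i\mu_i^t\prod_{j\ne i}\frac{z-\mu_j}{\mu_i-\mu_j}.$$
Newton's remainder formula gives $z^t-r(z)=h(z)\prod_i(z-\mu_i)$. Here $h$ is the sum of all $\binom tm$ monomials of degree $t-m$ in $z,\mu_1,\dots,\mu_m$, and $h=0$ if $t<m$. In the maximum row-sum norm $\|A\|_\infty\le1$, so
$$\|A^t-r(A)\|_\infty\le T_*^m\cdot m2^m2^{-n^6}\le2^{-n^5-1}.$$

The matrices multiplying $\mu_i^t$ in $r(A)$ can be computed exactly and have norm at most $2^{\mathrm{poly}(n)}$. It remains to compute $\mu^t$ to error $2^{-b}$, for $b=\mathrm{poly}(n)$.

If $t\le b$, use iterated multiplication. If $t>b$ and $|\mu|<1/2$, return zero. Otherwise, rotating $\mu$ by a fourth root of unity brings it within $0.8$ of $1$, so power series give a natural logarithm of $\mu$ to polynomially many bits. Multiply this logarithm by $t$ and reduce the imaginary part modulo $2\pi$. If the real part is below $-b$, return zero. Otherwise, evaluate polynomially many terms of the exponential series. This uses a constant number of stages, each in NC. ∎

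## Appendix B: Effective Asymptotics

*Proof of Lemma 6.2.* Here $\mathrm{poly}$ means polynomial in $n$. The characteristic polynomials of $A$ and $A\otimes A$ have polynomial degree and polynomial bit length. By the root separation bound [24], applied to their squarefree parts, distinct roots of either one differ by at least $2^{-\mathrm{poly}}$. For each eigenvalue $\lambda$ of $A$, the number $|\lambda|^2=\lambda\bar\lambda$ is an eigenvalue of $A\otimes A$. So distinct absolute values of eigenvalues of $A$ also differ by at least $2^{-\mathrm{poly}}$.

Put $L=n!$ and $v=E_o\mathbf 1$. Call a walk of positive weight *relevant* if it goes from $s$ to the support of $v$ and its length lies in the given class. The states on relevant walks form a union of strongly connected components, because any closed walk can be inserted $L$ times.

Let $A'$ be the restriction of $A$ to these states. Its eigenvalues are eigenvalues of $A$, and it gives the same values of $f$ on the class. If it has no cycle, then $f(t)=0$ for $t\ge n$ in the class. Otherwise, let $\rho\in[2^{-n},1]$ be its spectral radius.

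*An expansion.* Put $B=A'/\rho$. By the Perron–Frobenius theorem, the eigenvalues of $B$ of modulus one are roots of unity of order at most $n$. The others have modulus at most $1-2^{-\mathrm{poly}}$. Summing the residues of $z^te_s^\top(zI-B)^{-1}v$ gives, for $t\ge n$ in the class,
$$\frac{f(t)}{\rho^t}=\sum_\lambda\sum_{i<n}a_{\lambda,i}\binom ti\lambda^{t-i}.$$
Cramer's rule and Cauchy's estimate, on a circle of radius $2^{-\mathrm{poly}}$ around $\lambda$, give $|a_{\lambda,i}|\le2^{\mathrm{poly}}$. If $|\lambda|=1$, then $\lambda^t$ is constant on the class. Hence there is a polynomial $Q$, with coefficients of absolute value at most $2^{\mathrm{poly}}$, such that
$$|f(t)/\rho^t-Q(t)|\le1/t\qquad\text{for }t\ge2^{\mathrm{poly}}\text{ in the class.} \tag{6}$$

*The degree of $Q$.* Call a component *critical* if its spectral radius is $\rho$. Let $j+1$ be the largest number of critical components on a relevant walk. The powers of an irreducible block with spectral radius $\rho_S$ have entries $O(\rho_S^t)$. Grouping walks by their sequence of components therefore gives $f(t)=O(t^j\rho^t)$ on the class. Thus $\deg Q\le j$.

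*The leading coefficient.* We first bound the weight of closed walks. Let $u$ lie in a critical component, and let $\ell\ge2n^2$ be a multiple of its period. Some entry $(a,b)$ of the $(\ell-2n^2)$th power of the block is at least $\rho^\ell/n$. Join $u$ to $a$ by a shortest path, and join $b$ to $u$ using the rest of the $2n^2$ steps. This is possible because a strongly connected graph on at most $n$ vertices has walks of every length at least $n^2$ in the class prescribed by its period. So the closed walks of length $\ell$ at $u$ have total weight at least
$$2^{-2n^3}\rho^\ell/n. \tag{7}$$

Take a relevant walk through states $u_0,\dots,u_j$ in distinct critical components, and let $d$ be the period of the component of $u_0$. Cut the walk at these states. Shorten each segment by deleting the part between repetitions of a pair (state, time modulo $d$). The result has polynomial length, still visits every $u_i$, and has the original length modulo $d$. Its weight, including the final entry of $v$, is at least $2^{-\mathrm{poly}}$.

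Let $t$ be a large member of the class. For $i=1,\dots,j$, choose an integer $m_i\in[t/(4nL),t/(2nL)]$ and insert a closed walk of length $Lm_i$ at $u_i$. The length still missing is a large multiple of $d$, and we supply it by a closed walk at $u_0$. Different choices give different walks, because the time spent in the component of $u_i$ determines $m_i$. By (7),
$$f(t)\ge2^{-\mathrm{poly}}\Bigl(\frac t{5nL}\Bigr)^j\rho^t\ge2^{-\mathrm{poly}}\,t^j\rho^t$$
for all sufficiently large $t$ in the class.

Thus $Q$ has degree exactly $j$ and leading coefficient $c\in[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. Dividing (6) by $ct^j$ and bounding the lower-order terms of $Q$ proves the lemma. ∎
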